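# How Many Anchor Answers Does the Minimal Clinically Important Difference Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimal clinically important difference (MCID) is usually learned by comparing each patient's score change with the answer to an anchor question. Zhou, Bisson and Zhao (2021) obtained root-$n$ inference for a linear individualized MCID in a symmetric location model in which all $n$ patients answer, and answer correctly. We determine how far these two requirements can be relaxed. We keep their model, with bounded parameters, uniformly tight errors, bounded covariates of fixed dimension, and an anchor independent of the covariates.

If only $m$ patients answer, the minimax error, in the worst case over the gap between improved and unimproved patients, has three phases. Its order is $n^{-1/10}m^{-2/5}$ for $1\le m\le n^{1/6}$, stays at $n^{-1/6}$ until $m=n^{1/3}$, and is $m^{-1/2}$ afterwards. If the answers may be misreported at unknown rates, with covariance at least a fixed $\kappa\le1/4$ with the truth, the order is $\min\{m^{-1/4},n^{-1/10}\}$. Choosing the patients adaptively improves neither rate. We also find both rates at every size of the gap. Finally, at gap $\gamma$, a number of correct answers of order $\gamma^{-2}$, however large $n$ is, is necessary and sufficient for a confidence set that is valid for all gaps to shrink at the root-$n$ rate.

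## 1 Introduction

A change in a clinical score is useful only if one knows how large it must be for patients to value it. The MCID of Jaeschke, Singer and Guyatt (1989) is that threshold. Anchor-based methods estimate it from an additional question, which asks whether the patient feels better.

The anchor is the fragile part of this design. Scores may be recorded for many patients while the question is put to few, and answers based on recall may be wrong. It is therefore natural to ask how much of the available theory survives when answers are scarce or unreliable.

### 1.1 What Is Known about the Role of the Anchor

Earlier work falls into three groups. The first treats the MCID as a classification threshold (Hedayat, Wang and Xu, 2015). Under smoothness assumptions alone, the minimax rate is slower than root-$n$ (Feng, Ning and Zhao, 2022), and choosing the anchored patients adaptively can improve it (Duan, Fu and Ning, 2024). Zhou, Bisson and Zhao (2021), henceforth ZBZ, assume more: the scores of improved and unimproved patients are shifts of one symmetric unimodal density. They show that the MCID is then the midpoint of the two centers, and they derive root-$n$ asymptotic normality for a surrogate-loss estimator.

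The second group concerns mixtures without labels. When the anchor and covariates are removed, the ZBZ model becomes the symmetric location mixture of Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007). Its parameters can be estimated at the root-$n$ rate when the centers are fixed and distinct and the mixing proportion is not $1/2$ (Butucea and Vandekerkhove, 2014). For parametric mixtures, slower rates are known to govern the case of nearby centers (Heinrich and Kahn, 2018; Wu and Yang, 2020).

The third group compares labeled and unlabeled observations. Castelli and Cover (1996) did so for mixtures with an unknown proportion. For the balanced symmetric Gaussian mixture, Ţifrea et al. (2023) showed that combining the two samples cannot improve on the better of their separate minimax rates.

### 1.2 Our Contribution

We find the minimax rate for the individualized MCID in the ZBZ model, under conditions (C1)–(C3) below, as a function of the number of scores, the number of answers and the gap. The bounds match without logarithmic factors. The case with no answers is only a baseline; our subject is what the answers add.

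First, a few correct answers are worth more than either source of data would suggest. With $m=n^{1/6}$, the anchored patients alone give worst-case error $n^{-1/12}$ and the scores alone give $n^{-1/10}$. Together they give $n^{-1/6}$. Further answers then leave the worst-case rate unchanged until $m=n^{1/3}$. Root-$n$ accuracy, uniformly over the model, requires $m$ to be of order $n$.

Second, this gain depends on the answers being correct. With unknown misreporting rates, the worst-case rate is just the better of the two separate rates, and even $n$ answers give only $n^{-1/4}$.

Third, at a fixed gap, a bounded number of correct answers suffices for root-$n$ confidence sets that remain valid at all gaps. We find the order of this number. All our lower bounds allow the anchored patients to be chosen adaptively.

Section 2.1 sets up the problem, Section 2.2 gives the estimator and the confidence set, and Section 2.3 states the theorems. Section 3 constructs the examples behind the lower bounds, and Section 4 discusses the scope of the results. The proofs are in the Appendix.

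## 2 Method

### 2.1 Problem Formulation

Let $X$ be the score change. Let $Y=1$ for an improved patient and $Y=-1$ otherwise, and put $\pi=\Pr(Y=1)$ and $\eta=EY=2\pi-1$. Let $Z\in\mathbb R^p$ be the clinical profile, with first coordinate $1$ and support $\mathcal Z$. The model is

$$X=\tau(Z)+Y\,d(Z)+\varepsilon,\qquad \tau(z)=\beta^Tz,\qquad d(z)=\omega^Tz, \tag{1}$$

where $Y,Z,\varepsilon$ are independent and $\varepsilon$ has an unknown symmetric unimodal density $f$. The group centers are $a^Tz$ and $b^Tz$, with $a=\beta+\omega$ and $b=\beta-\omega$. We call $d(z)>0$ the half-gap.

The two conditional densities cross only at $\tau(z)$. Hence $\tau(z)$ maximizes the Youden index and is the individualized MCID. This is the setting of Lemma 1 of ZBZ, with $a^Tz>b^Tz$ in place of their coordinatewise ordering. Independence of $Y$ and $Z$ holds in their simulations and is used in the proof of that lemma.

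We observe $(X_i,Z_i)$ for $n$ independent patients, and an answer from at most $m\le n$ of them. There are two cases.

- **Correct answers.** The answer is $Y_i$.
- **Misreported answers.** The answer is $R_i\in\{-1,1\}$, which is independent of $(X_i,Z_i)$ given $Y_i$. The error rates are unknown, except that $\operatorname{cov}(R,Y)\ge\kappa$ for a given $\kappa\in(0,1/4]$.

Misreporting multiplies the Youden index by a positive constant, so it does not change the target. This invariance is familiar for the balanced error rate (Menon et al., 2015).

Fix $\pi_0\in(0,1/4]$ and put $\gamma_*=1/50$. For $0\le2\gamma_1\le\gamma_2\le\gamma_*$ with $\gamma_2>0$, let $\Theta=\Theta(\gamma_1,\gamma_2)$ be the set of $\theta=(\beta,\omega,\eta)$ such that

$$\pi_0\le\pi\le1-\pi_0,\qquad |\tau(z)|\le\tfrac12,\qquad \gamma_1\le d(z)\le\gamma_2\quad\text{for all }z\in\mathcal Z.$$

The letters $c,C$ denote positive constants that depend only on $\pi_0$, on the law of $Z$ and, for confidence sets, on the level $\alpha$. We write $\asymp$ for equality up to such constants.

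Symmetric noise does not alter the odd cumulants of the location $\tau+Yd$. At a fixed $z$, the first, third and fifth of them are $\tau+s$, $-2A$ and $8B$, where

$$s=\eta d,\qquad v=(1-\eta^2)d^2,\qquad A=sv,\qquad B=sv(2v-s^2). \tag{2}$$

The scores thus reveal $\tau+s$, and the difficulty is to recover $s$. The following lemma says how well this can be done. Primes refer to a second parameter value.

**Lemma 1.** *Let $d,d'\in[0,1]$ and $|\eta|,|\eta'|\le1-2\pi_0$. Put $\bar d=\max(d,d')$, $\underline d=\min(d,d')$ and $\zeta=|A-A'|+|B-B'|$. Then, omitting terms with a zero denominator,*

$$|s-s'|\le C\min\Big\{\bar d,\ \ |d-d'|+|\eta-\eta'|,\ \ \frac{\zeta}{\bar d^{\,2}}+\underline d\,|\eta-\eta'|,\ \ \frac{\zeta}{\underline d^{\,4}}\Big\}.$$

The third term explains the gain from combining the data. Answers estimate the proportion, scores estimate the third cumulant, and the error in the proportion is multiplied by the gap.

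### 2.2 Algorithm

Our procedure asks the first $m$ patients. Let $q(z)$ be the vector of the $K=\binom{p+6}{7}$ monomials of degree seven in $z$. Since $z_1=1$, they span all polynomials of degree at most seven on $\mathcal Z$. For $t\in[0,1]$, define

$$\Phi_\theta(t,z)=\pi e^{ita^Tz}+(1-\pi)e^{itb^Tz},\qquad \Gamma_\theta(t,z)=\tfrac12\big(e^{ita^Tz}-e^{itb^Tz}\big),$$

and

$$
\begin{aligned}
\psi_1(\theta)&=q(Z)\operatorname{Im}\big\{e^{itX}\,\overline{\Phi_\theta(t,Z)}\big\},\\
\psi_2(\theta)&=\big(1_{\{Y=1\}}-\pi,\ \ 1_{\{Y=1\}}Z\sin(X-a^TZ),\ \ 1_{\{Y=-1\}}Z\sin(X-b^TZ)\big),\\
\psi_3(\theta,r,\lambda)&=q(Z)e^{itX}\big\{(R-r)\Phi_\theta(t,Z)-\lambda\Gamma_\theta(t,Z)\big\}.
\end{aligned}
$$

The function $\psi_1$ tests the symmetry of the score after convolution with the reflected mixing law. That idea is due to Hunter et al. (2007), and its Fourier form to Butucea and Vandekerkhove (2014).

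Write $\mathbb P_j$ for the average over the first $j$ patients. Norms are Euclidean, and functions of $t$ carry the $L^2[0,1]$ norm. With correct answers, put

$$T(\theta)^2=n\|\mathbb P_n\psi_1(\theta)\|^2+m\|\mathbb P_m\psi_2(\theta)\|^2.$$

With misreported answers, replace the last term by

$$m\min_{|r|\le1,\ \kappa\le\lambda\le1}\|\mathbb P_m\psi_3(\theta,r,\lambda)\|^2.$$

If $m=0$, omit that term. The procedure has two steps.

1. Minimize $T$ over $\Theta$, and let $\hat\beta$ be the $\beta$-component of a measurable minimizer.
2. Let $\hat{\mathcal C}$ be the set of $\beta$-components of all $\theta\in\Theta$ with $T(\theta)^2\le c_0/\alpha$, where $c_0=10K+p+1$.

The second step inverts a moment test, as is usual under weak identification (Stock and Wright, 2000). No bandwidth is needed.

### 2.3 Theory

We use three regularity conditions.

- **(C1)** The law of $Z$ is fixed, $|Z_j|\le1$ for all $j$, and $E(ZZ^T)$ is nonsingular.
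- **(C2)** The density $f$ is even and strictly decreasing on $[0,\infty)$, and $\Pr(|\varepsilon|\le1)\ge3/4$.
- **(C3)** $\theta\in\Theta(\gamma_1,\gamma_2)$, and $d(z)>0$ on $\mathcal Z$.

Denote the resulting model by $\mathcal P(\gamma_1,\gamma_2)$. The numerical bounds on $\tau$, $d$ and $\varepsilon$ only fix the unit of $X$. The errors may be arbitrarily concentrated relative to the gap, and they need not have any moments.

Let $\mathcal R$ be the infimum of $\sup E\|\tilde\beta-\beta\|$, with the supremum taken over $\mathcal P(\gamma_1,\gamma_2)$. The infimum runs over all estimators $\tilde\beta$ and all rules that, having seen every $(X_i,Z_i)$, choose at most $m$ distinct patients sequentially. Define $\tilde{\mathcal R}$ in the same way for misreported answers, with the supremum also over the error rates. Put

$$\nu=n^{-1/2},\qquad \mu=(m+1)^{-1/2}.$$

The two rate functions, both set to zero at $\gamma=0$, are

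$$\rho(\gamma)=\min\Big\{\gamma,\mu,\frac{\nu}{\gamma^2}\Big\}+\min\Big\{\mu\gamma,\frac{\nu}{\gamma^4}\Big\},\qquad \tilde\rho(\gamma)=\min\Big\{\gamma,\frac{\mu}{\kappa\gamma},\frac{\nu}{\gamma^4}\Big\}.$$

**Theorem 1.** *Under (C1)–(C3) with correct answers, for all $n\ge1$ and $0\le m\le n$,*

$$\mathcal R\asymp\nu+\sup_{\gamma_1\le\gamma\le\gamma_2}\rho(\gamma).$$

*The estimator $\hat\beta$ attains this rate. Throughout the model, $\hat{\mathcal C}$ has coverage at least $1-\alpha$ and expected diameter at most $C$ times this rate.*

**Theorem 2.** *With misreported answers, Theorem 1 holds with $\tilde{\mathcal R}$ and $\tilde\rho$ in place of $\mathcal R$ and $\rho$.*

Taking $\gamma_2=2\gamma_1$ gives the rate at a given size of gap. With correct answers, it is not monotone. Between $(\nu/\mu)^{1/3}$ and $(\nu/\mu)^{1/5}$ its order is $\mu\gamma$, so better separated groups make the MCID harder to estimate. Allowing all gaps gives the following rates.

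**Corollary 1.** *Over $\mathcal P(0,\gamma_*)$,*

$$\mathcal R\asymp\begin{cases}n^{-1/10}(m+1)^{-2/5},&0\le m\le n^{1/6},\\ n^{-1/6},&n^{1/6}\le m\le n^{1/3},\\ m^{-1/2},&n^{1/3}\le m\le n,\end{cases}$$

*and*

$$\tilde{\mathcal R}\asymp\min\big\{[\kappa^2(m+1)]^{-1/4},\ n^{-1/10}\big\}.$$

If a fixed lower bound $\gamma_1>0$ is known, Theorem 1 gives root-$n$ accuracy without any answers. In practice such a bound is rarely known, and the last theorem gives the price of doing without it.

**Theorem 3.** *Assume (C1) and correct answers. Let $0<\alpha<1/4$ and $0<\gamma\le\gamma_*/2$.*

*(a) Compute $\hat{\mathcal C}$ over $\Theta(0,\gamma_*)$. If $m\ge C\gamma^{-2}$, then under every law in $\mathcal P(\gamma,\gamma_*)$ its diameter is at most $C\gamma^{-4}n^{-1/2}$ with probability at least $1-\alpha$.*

*(b) Suppose that $m\le c\gamma^{-2}$ and $n\ge(m+1)\gamma^{-6}$. There is a law in $\mathcal P(\gamma,\gamma_*)$, depending on $n$ and $m$ and having $\pi=1/2$, with the following property. For any selection rule, every confidence set with coverage at least $1-\alpha$ throughout $\mathcal P(0,\gamma_*)$ has diameter at least $c\,n^{-1/6}(m+1)^{-1/3}$ with probability at least $1-3\alpha$ under this law.*

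## 3 Least Favorable Examples

One construction gives all the lower bounds beyond the term $\nu$. It is a quantitative version of the convolution argument for identifiability in Hunter et al. (2007). We combine it with moment matching, as in Wu and Yang (2020).

Take $0<d'\le d\le\gamma_*$ and $|\eta|,|\eta'|\le1/4$. Let $Y,Y'$ be signs with means $\eta,\eta'$, and put

$$U=d(Y-\eta),\qquad U'=d'(Y'-\eta').$$

Let $U''$ be a copy of $U'$, let $S$ be a fair sign, and let $G$ have the logistic density $g(x)=\operatorname{sech}^2(2x)$. Take $U,U',U'',S,G$ independent. Define two instances of (1), both without covariate effects:

| Law | MCID | Half-gap | Mean of anchor | Error distributed as |
|---|---|---|---|---|
| $P_0$ | $\tau=-\eta d$ | $d$ | $\eta$ | $G+S(U'-U'')$ |
| $P_1$ | $\tau'=-\eta'd'$ | $d'$ | $\eta'$ | $G+S(U-U'')$ |

For misreported answers, suppose also that $d'\ge d/2$. Give the pair $(Y,R)=(y,r)$ probability

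$$\frac{1+y\eta+yr\kappa}{4}\ \text{ under }P_0,\qquad \frac{1+y\eta'+yr\kappa d/d'}{4}\ \text{ under }P_1.$$

These probabilities are at least $1/16$, and both covariances are at least $\kappa$. Finally, put

$$\Delta=d-d'+d\,|\eta-\eta'|,\qquad M=\sum_{k\text{ odd}}2^k\,\big|E(U-U'')^k\big|.$$

**Lemma 2.** *Both error densities satisfy (C2). We have $M\le Cd^2\Delta$, and $M\le Cd^4\Delta$ if $A=A'$. For every selection rule, the Kullback–Leibler divergence between the two laws of the data is at most*

$$C\{nM^2+m(d-d'+|\eta-\eta'|)^2\}$$

*with correct answers, and at most*

$$C\{nM^2+m\kappa^2d^2\Delta^2\}$$

*with misreported answers.*

Write $h(\eta)=\eta(1-\eta^2)$, so that $A=h(\eta)d^3$. We use three pairs.

- **Pair I** changes only the gap: $\eta=\eta'=1/4$ and $d'=d-u$, with $0<u\le d/2$. At $d\asymp n^{-1/6}$ it produces the plateau in Corollary 1.
- **Pair II** preserves the third cumulant: $\eta=1/8$, $\eta'=1/8+u$ and $d'=d\{h(\eta)/h(\eta')\}^{1/3}$, with $0<u\le1/8$. It produces the first phase and the rate under misreporting.
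- **Pair III** hides a narrow unbalanced mixture behind a wide balanced one: $d=\gamma$, $\eta=0$, $d'=(\nu/\mu)^{1/3}$ and $\eta'=c\mu$. It gives Theorem 3(b).

## 4 Discussion

The symmetry that gives ZBZ their root-$n$ rate also lets scores stand in for most anchor answers. Our theorems say how far this substitution goes. The gain relies on symmetry and on a common error shape, and we do not claim that it is robust to departures from them.

Even at $m=n$, the uniform root-$n$ bound of Theorem 1 does not follow from ZBZ. Their loss can be written as $L_\delta(u)=\Pr(V>u)$, with $V$ symmetric about $\delta/2$. Without covariates, its weighted risk at the true MCID is $2\Pr(V-\varepsilon>d)$, for $V$ independent of $\varepsilon$. This exceeds $1$ when $\delta>2d$, whereas the risk tends to $1$ as the threshold tends to infinity. A fixed $\delta$ therefore misses the MCID when the gap is small.

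We have determined rates, and the constants in our procedure are conservative. Its criterion is nonconvex, although of fixed dimension. The gap-specific upper bounds in Theorems 1 and 2 use the range $[\gamma_1,\gamma_2]$, while Corollary 1 and Theorem 3(a) need no positive lower bound on the gap as input. Efficient constants and anchors with more than two levels remain open here.

## Appendix

### Proof of Lemma 1

By symmetry, assume $d\ge d'$. The case $d=0$ is trivial. The first bound is immediate, and the second follows from

$$s-s'=\eta(d-d')+(\eta-\eta')d'. \tag{A.1}$$

For the third, write

$$A-A'=h(\eta)(d^3-d'^3)+\{h(\eta)-h(\eta')\}d'^3.$$

The function $h$ is $2$-Lipschitz on $[-1,1]$, and $|h(\eta)|\ge c|\eta|$. Also $d^3-d'^3\ge(d-d')d^2$. Hence

$$c|\eta|(d-d')d^2\le\zeta+2|\eta-\eta'|d'^3.$$

Divide by $d^2$ and substitute into (A.1).

For the fourth, expanding both sides with (2) verifies the identity

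$$(s-s')(2vv'+s^2v+s'^2v')=(2v+2v'-ss')(A-A')-(B-B').$$

The right side is at most $5\zeta$ in absolute value. The second factor on the left is at least $2vv'\ge c\,\underline d^{\,4}$. ∎

### Proof of Lemma 2

Put $W=U-U''$, $V_0=S(U'-U'')$ and $V_1=SW$. All three are bounded in absolute value by $5d/2\le1/20$.

*The error densities.* Each has the form $Eg(x-V_j)$ and is even. It is strictly decreasing for $x\ge1/20$, because $g$ is strictly decreasing on $[0,\infty)$. It is strictly concave on $[-1/20,1/20]$, because

$$g''(x)=8g(x)\{3\tanh^2(2x)-1\}<0\qquad\text{for }|x|\le1/10.$$

It is therefore strictly decreasing on $[0,\infty)$. Moreover, $\Pr(|\varepsilon|\le1)\ge\tanh(1.9)>3/4$. This proves (C2).

*The moments.* Couple $Y$ and $Y'$ so that they differ with probability $|\eta-\eta'|/2$. Under this coupling, with $U''$ and $S$ still independent of the pair,

$$E|V_0-V_1|=E|U-U'|\le2\Delta,\qquad |\tau-\tau'|\le\Delta. \tag{A.2}$$

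For odd $k$, independent copies satisfy $E(U'-U'')^k=0$. Hence

$$|EW^k|\le2k(5d/2)^{k-1}\Delta.$$

Also $EW=0$ and $EW^3=-2(A-A')$. Summing over odd $k\ge3$, or over odd $k\ge5$ when $A=A'$, gives the two bounds on $M$.

*The densities of the data.* For real $x$ and $|y|\le1$, we have $|\cosh(x+iy)|\ge\cosh x\cos y$. For real $u$, we have $\cosh(x+u)\ge e^{-|u|}\cosh x$. Thus $|g(x+w)|\le26g(x)$ for complex $|w|\le1/2$, and Cauchy's estimate gives

$$|g^{(k)}(x)|\le26\,k!\,2^kg(x). \tag{A.3}$$

In addition, $g(x+u)\asymp g(x)$ for real $|u|\le1$. Consequently, under either law, the density of $X$ and its joint densities with each value of $Y$ or $R$ are all of order $g(x)$.

Return to independent $U,U',U''$. Since $U'-U''$ is symmetric, $X$ is distributed as $G+U'+W$ under $P_0$. Under $P_1$, it is distributed as $G+U'+SW$. By Taylor expansion, its two densities satisfy

$$
\begin{aligned}
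p_0(x)-p_1(x)&=\tfrac12E\{g(x-U'-W)-g(x-U'+W)\}\\
&=-\sum_{k\text{ odd}}\frac{EW^k}{k!}\,Eg^{(k)}(x-U').
\end{aligned}
$$

By (A.3), $|p_0-p_1|\le CMg$.

Under $P_0$, the joint density of $(X,Y)$ is $\frac12(1+y\eta)Eg(x-\tau-yd-V_0)$, with the analogous formula under $P_1$. By (A.2) and (A.3), the two differ by at most $C(d-d'+|\eta-\eta'|)g(x)$.

Let $H$ be independent and uniform on $[-1,1]$. The joint densities of $(X,R)$ are

$$\tfrac12p_0(x)-\tfrac12r\kappa d\,Eg'(x-\tau-dH-V_0)$$

and

$$\tfrac12p_1(x)-\tfrac12r\kappa d\,Eg'(x-\tau'-d'H-V_1).$$

By (A.2) and (A.3), they differ by at most $C(M+\kappa d\Delta)g(x)$.

*The divergence.* Divergence is at most $\chi^2$-divergence, so the scores and profiles contribute at most $CnM^2$. Given $X=x$, the probabilities of the two answers are bounded below. Uniformly in $x$, they differ between the laws by at most $C(d-d'+|\eta-\eta'|)$ for correct answers, and by at most $C(M+\kappa d\Delta)$ for misreported answers.

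Given everything observed so far, a newly selected patient's answer has exactly this conditional law. The selection rule is the same under both laws. The chain rule, together with $m\le n$, gives the stated bounds. ∎

### Proof of Theorems 1 and 2

We first need a way to pass from Fourier transforms to moments.

**Lemma 3.** *Assume (C1). Let $c_1,\dots,c_8$ be complex numbers, and let $w_1,\dots,w_8\in\mathbb R^p$ satisfy $|w_l^Tz|\le2$ on $\mathcal Z$. Put*

$$F(t,z)=\sum_lc_le^{itw_l^Tz},\qquad N_k(z)=\sum_lc_l(w_l^Tz)^k.$$

*Then*

$$\max_{0\le k\le7}\ \sup_{z\in\mathcal Z}|N_k(z)|\le C\,\|E\{q(Z)F(\cdot,Z)\}\|.$$

*Proof of Lemma 3.* Call the left side $N$, and call the norm on the right $J$. For each $z$, the sequence $N_k(z)$ obeys the linear recurrence with characteristic polynomial $\prod_l(x-w_l^Tz)$. The absolute values of its coefficients sum to at most $3^8$. By induction, $|N_k(z)|\le3^{8k}N$ for all $k$. Hence, for $0\le t\le t_0\le1$,

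$$\Big\|E\{q(Z)F(t,Z)\}-\sum_{k=0}^7\frac{(it)^k}{k!}E\{q(Z)N_k(Z)\}\Big\|\le Ct_0^8N.$$

All norms on polynomials of degree seven in $t$ are equivalent. Rescaling to $[0,t_0]$ gives

$$t_0^k\|E\{q(Z)N_k(Z)\}\|\le C(t_0^{-1/2}J+t_0^8N),\qquad k\le7.$$

Each such $N_k$ belongs to the span of the coordinates of $q$ on $\mathcal Z$. On this finite-dimensional space, $Q\mapsto\|E\{q(Z)Q(Z)\}\|$ is a norm. Indeed, if it vanishes, then $E|Q(Z)|^2=0$, so $Q=0$ on the support. It is therefore equivalent to the supremum norm, and

$$N\le C(t_0^{-15/2}J+t_0N).$$

Choose $t_0$ so that $Ct_0\le1/2$. ∎

**Step 1: the population criteria.** Let $\theta$ be the true parameter and let $\theta'\in\Theta$. Write $\tau,d,s,\dots$ for values at an arbitrary $z\in\mathcal Z$. By (C2), the characteristic function $\phi$ of $\varepsilon$ is real and satisfies

$$\phi(t)\ge\tfrac34\cos1-\tfrac14>0.15\qquad\text{on }[0,1].$$

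Consider $\psi_1$ first. Let $W_z=(\tau+Yd)-(\tau'+Y'd')$, where $Y'$ is an independent sign with mean $\eta'$. Then

$$E\{\psi_1(\theta')\mid Z=z\}=q(z)\phi(t)E\sin(tW_z).$$

Apply Lemma 3 to $F=\frac12E(e^{itW_z}-e^{-itW_z})$. It bounds $|EW_z^k|$ by $C\|E\psi_1(\theta')\|$ for $k=1,3,5$. An odd cumulant is a polynomial in the moments, and each of its terms contains an odd moment. Since $W_z$ is bounded, its first, third and fifth cumulants obey the same bound. By additivity of cumulants and (2),

$$|\tau+s-\tau'-s'|+|A-A'|+|B-B'|\le C\|E\psi_1(\theta')\|. \tag{A.4}$$

The three blocks of $E\psi_2(\theta')$ are

$$\pi-\pi',\qquad \pi\phi(1)E[Z\sin\{(a-a')^TZ\}],\qquad (1-\pi)\phi(1)E[Z\sin\{(b-b')^TZ\}].$$

Take inner products of the last two with $a-a'$ and $b-b'$, respectively. Since $u\sin u\ge cu^2$ on $[-2,2]$, condition (C1) gives

$$\|\theta-\theta'\|\le C\|E\psi_2(\theta')\|. \tag{A.5}$$

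For $\psi_3$, put $r_0=ER$ and $\lambda_0=\operatorname{cov}(R,Y)\in[\kappa,1]$. Then $E\{\psi_3(\theta',r,\lambda)\mid Z=z\}=q(z)\phi(t)F(t,z)$, where

$$F=\{\lambda_0\Gamma_\theta+(r_0-r)\Phi_\theta\}\Phi_{\theta'}-\lambda\Phi_\theta\Gamma_{\theta'}.$$

This is a sum of four exponentials of the form in Lemma 3. Its first three moments are $N_0=r_0-r$ and

$$
\begin{aligned}
N_1&=\lambda_0d-\lambda d'+O(|N_0|),\\
N_2&=2\lambda_0d(\tau+\tau'+s')-2\lambda d'(\tau+\tau'+s)+O(|N_0|).
\end{aligned}
$$

It follows that

$$
\begin{aligned}
\tfrac12N_2-(\tau+\tau'+s)N_1&=\lambda_0d\,(s'-s)+O(|N_0|),\\
\tfrac12N_2-(\tau+\tau'+s')N_1&=\lambda d'(s'-s)+O(|N_0|).
\end{aligned}
$$

Both $\lambda_0$ and $\lambda$ are at least $\kappa$, so Lemma 3 gives

$$\kappa\bar d\,|s-s'|\le C\|E\psi_3(\theta',r,\lambda)\|. \tag{A.6}$$

**Step 2: sampling error.** By Step 1, all three functions have mean zero at the true parameters, with $r=r_0$ and $\lambda=\lambda_0$. Their squared norms are at most $K$, $p+1$ and $9K$. Thus $ET(\theta)^2\le c_0$, and Markov's inequality gives the coverage of $\hat{\mathcal C}$.

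Let $j=2$ for correct answers and $j=3$ for misreported answers. Define

$$\xi=\sup\big\{\sqrt n\,\|(\mathbb P_n-E)\psi_1\|+\sqrt m\,\|(\mathbb P_m-E)\psi_j\|\big\},$$

where the supremum is over all admissible parameters. We claim that $E\xi\le C$.

Each coordinate is a combination, with bounded coefficients, of a bounded number of terms $\chi e^{\pm itX}e^{itw^TZ}$. Here $\chi$ is a parameter-free variable with $|\chi|\le1$, and $\|w\|_\infty\le C$. For $\psi_2$, take $t=0$ or $t=1$. Expand over multi-indices $\ell$:

$$e^{itw^TZ}=\sum_\ell\frac{(it)^{|\ell|}w^\ell}{\ell!}Z^\ell.$$

For every $\ell$, a variance bound gives

$$E\big\|\sqrt n(\mathbb P_n-E)\chi Z^\ell e^{\pm itX}\big\|\le1,$$

and the same holds with $m$ in place of $n$. Since $\sum_\ell C^{|\ell|}/\ell!=e^{pC}$, the claim follows.

**Step 3: upper bounds.** For $\theta'\in\Theta$, put $\Xi=1+T(\theta')+\xi$. Then

$$\|E\psi_1(\theta')\|\le\Xi\nu,\qquad \|E\psi_j\|\le C\Xi\mu. \tag{A.7}$$

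The second bound is evaluated at $\theta'$ and, if $j=3$, at the minimizing $(r,\lambda)$. When $m=0$, it holds for any $(r,\lambda)$ by boundedness.

With correct answers, Lemma 1, (A.4) and (A.5) give

$$|s-s'|\le C\Xi\min\Big\{\bar d,\ \mu,\ \frac{\nu}{\bar d^{\,2}}+\mu\underline d,\ \frac{\nu}{\underline d^{\,4}}\Big\}.$$

If $\nu/\bar d^{\,2}\ge\mu\underline d$, this minimum is at most $2\rho(\bar d)$. Otherwise it is at most $2\rho(\underline d)$.

With misreported answers, Lemma 1, (A.4) and (A.6) give

$$|s-s'|\le C\Xi\min\Big\{\bar d,\ \frac{\mu}{\kappa\bar d},\ \frac{\nu}{\bar d^{\,2}}+\underline d,\ \frac{\nu}{\underline d^{\,4}}\Big\}.$$

If $\nu/\bar d^{\,2}\ge\underline d$, this minimum is at most $2\tilde\rho(\bar d)$, because $\bar d\le1$. Otherwise it is at most $2\tilde\rho(\underline d)$.

Both $\bar d$ and $\underline d$ lie in $[\gamma_1,\gamma_2]$, and (A.4) gives $|\tau-\tau'|\le C\Xi\nu+|s-s'|$. These bounds hold at every $z\in\mathcal Z$, and $\mathcal Z$ spans $\mathbb R^p$. Therefore

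$$\|\beta'-\beta\|\le C\Xi\Big\{\nu+\sup_{\gamma_1\le\gamma\le\gamma_2}\rho(\gamma)\Big\},$$

with $\tilde\rho$ in place of $\rho$ under misreporting.

A minimizer satisfies $T(\theta')\le T(\theta)$. Every parameter accepted in forming $\hat{\mathcal C}$ satisfies $T(\theta')\le(c_0/\alpha)^{1/2}$. Taking expectations proves the bounds on risk and diameter.

**Step 4: lower bounds.** We use Le Cam's two-point method and Pinsker's inequality (Tsybakov, 2009, Chapter 2). Total variation is at most the square root of half the divergence. If the divergence is at most $1/2$, every estimator has risk at least $\|\beta-\beta'\|/4$ under one of the two laws.

For the term $\nu$, take $f=g$, $\eta=0$, $d\equiv\gamma_2$ and $R=Y$. Compare $\tau\equiv0$ with $\tau\equiv c\nu$. By (A.3), the divergence is at most $Cc^2$ even if every answer is observed.

Now fix a positive $\gamma\in[\gamma_1,\gamma_2]$ and put $d=\max(\gamma,2\gamma_1)$. Then $[d/2,d]\subset[\gamma_1,\gamma_2]$ and $\gamma\le d\le2\gamma$. It therefore suffices to bound the risks below by $c\rho(d)$ and $c\tilde\rho(d)$.

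In Pair I, $\Delta=u$ and $|\tau-\tau'|=u/4$. By Lemma 2, the divergence is at most $C(nd^4+m)u^2$. Taking $u=c\min\{d,\mu,\nu/d^2\}$, with $c$ small, gives the first term of $\rho(d)$.

In Pair II, $A=A'$. Also $1\ge h(\eta)/h(\eta')\ge\eta/\eta'\ge1/2$. Hence $d'\in[d/2,d]$, $d-d'\le8du$ and $\Delta\le9du$. Lemma 2 gives $M\le Cd^5u$. On the other hand,

$$s'=d\,h(\eta)^{1/3}\Big(\frac{\eta'^2}{1-\eta'^2}\Big)^{1/3}.$$

This equals $s$ at $\eta'=1/8$, and its derivative in $\eta'$ is at least $cd$ on $[1/8,1/4]$. Thus $|\tau-\tau'|\ge cdu$.

With correct answers, the divergence is at most $C(nd^{10}+m)u^2$. Taking $u=c\min\{\mu,\nu/d^5\}$ gives the second term of $\rho(d)$.

With misreported answers, the divergence is at most $C(nd^{10}+m\kappa^2d^4)u^2$. Taking $u=c\min\{1,\mu/(\kappa d^2),\nu/d^5\}$ gives $\tilde\rho(d)$. ∎

### Proof of Corollary 1

Bounding a minimum by a weighted geometric mean gives

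$$\rho(\gamma)\le\min\{\mu,\nu^{1/3}\}+\nu^{1/5}\mu^{4/5},\qquad \tilde\rho(\gamma)\le\min\{(\mu/\kappa)^{1/2},\nu^{1/5}\}.$$

The two terms of the first bound are attained, up to constants, at $\gamma=\gamma_*\nu^{1/3}$ and $\gamma=\frac12\gamma_*(\nu/\mu)^{1/5}$. The second bound is attained, up to a constant, when $\gamma$ is $\gamma_*$ times that bound. All these values lie in $(0,\gamma_*]$, and $\nu$ is absorbed, because $\nu\le\sqrt2\mu$. Comparing the terms in the three ranges of $m$ finishes the proof. ∎

### Proof of Theorem 3

(a) By Step 2 and Markov's inequality, $\xi\le C/\alpha$ with probability at least $1-\alpha$. On this event, every accepted $\theta'$ has $\Xi\le C$. By (A.5) and (A.7), $|d'(z)-d(z)|\le C\mu$ on $\mathcal Z$.

When $m$ is a large enough multiple of $\gamma^{-2}$, this forces $d'(z)\ge\gamma/2$. The last bound in Lemma 1, with (A.4), gives $|\tau(z)-\tau'(z)|\le C\nu\gamma^{-4}$ on $\mathcal Z$. The diameter bound follows.

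(b) Use Pair III with $\eta'=c_1\mu$, where $c_1\le1/4$ is small. The condition on $n$ ensures that $d'\le\gamma$. Since $U$ is symmetric, for odd $k$ we have

$$E(U-U'')^k=-\sum_{l\text{ odd}}\binom kl\,EU^{k-l}\,EU'^l.$$

Here $EU'=0$. We can couple $U'$ with the symmetric variable $d'S$ so that $E|U'-d'S|\le2d'\eta'$. For odd $l\ge3$, this gives

$$|EU'^l|\le2l(5d'/4)^{l-1}d'\eta'\le C\eta'd'^3\,10^{-l}.$$

Therefore $|E(U-U'')^k|\le C\eta'd'^3(\gamma+1/10)^k$, and

$$M\le C\eta'd'^3=Cc_1\nu.$$

By Lemma 2, the divergence is at most $C(c_1^2+m\gamma^2)$. If $c_1$ and $m\gamma^2$ are small enough, the total variation distance is at most $\alpha$.

We conclude with the usual two-point argument for confidence sets (Low, 1997). Under $P_0$, a valid set contains $\beta$ with probability at least $1-\alpha$, and contains $\beta'$ with probability at least $1-2\alpha$. It thus contains both with probability at least $1-3\alpha$. Their distance is

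$$\eta'd'=c_1\nu^{1/3}\mu^{2/3}=c_1n^{-1/6}(m+1)^{-1/3}.\qquad ∎$$
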